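\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Rte}{\mathcal{R}_{\rm test}}
\newcommand{\Rtr}{\mathcal{R}_{\rm train}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Risk of Centered Kernel Ridge Regression\\ with Arbitrary Covariance and Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper derives deterministic equivalents for the empirical and prediction risks of centered kernel ridge regression (CKRR) with an inner-product kernel. Elkhalil et al.\ obtained such equivalents for Gaussian data with bounded covariance $\Sigma$ and sample size $n$ proportional to the dimension $p$. We remove all three restrictions. For positive definite polynomial kernels, and data that are log-concave or linear images of i.i.d.\ variables with all moments, the normalization $\E\|x\|^2=O(p)$ suffices and the error is $n^{-1/2+o(1)}$. Non-polynomial and indefinite kernels are covered under explicit further conditions. The usual scalar fixed point is replaced by a function of the input. For Gaussian data in the proportional regime, we deduce that the kernel acts as a linear one when $\|\Sigma\|=o(\sqrt p)$, and that this threshold is sharp. When $\|\Sigma\|$ is of order $p$, the standard formula based on the kernel spectrum can be wrong by an arbitrarily large factor. We also prove that leave-one-out estimation of the prediction risk is consistent throughout.
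\end{abstract}

\section{Introduction}
\IEEEPARstart{K}{ernel} ridge regression (KRR) fits a penalized linear model in a feature space that is accessed only through a kernel. Adding an unpenalized offset amounts to centering the kernel matrix, and gives CKRR. Elkhalil, Kammoun, Zhang, Alouini and Al-Naffouri \cite{source} computed its limiting risks for kernels $g(x^Tx'/p)$ when $x\sim\mathcal N(0,\Sigma)$, $\|\Sigma\|=O(1)$ and $n\asymp p$. Their analysis rests on the linearization of the kernel matrix in \cite{karoui}, and leads to the conclusion that a nonlinear kernel performs no better than a linear one.

Much has been proved since. In \cite{bmr}, the proportional regime is treated for non-Gaussian data. Polynomial sample sizes on the sphere are analyzed in \cite{mmm,xiao}. In \cite{ms}, a non-asymptotic equivalent is established for kernels whose features have concentrated quadratic forms. The work in \cite{pwz} reaches $n\asymp p^2$ for bounded covariance, entries matching eight Gaussian moments and, for the prediction risk, particular quadratic targets. It asks for an extension to $n\asymp p^k$ and to general targets. More recently, \cite{rizzi} applies the theory of \cite{ms} to polynomial kernels and Gaussian data with a power-law spectrum.

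All these works describe the risk through a scalar effective ridge, which reflects the fact that all training points have nearly the same leverage. This property fails when a few factors carry a fixed fraction of the variance and the rest is spread over many directions. We give a description that does not need it. It consists of a nonlinear equation for a weight $m(x)$ and a linear equation for the local risk $\rho(x)$. The only structural hypothesis on the data is an equivalence of moments for polynomials. That hypothesis is invariant under linear maps, so it places no restriction on the covariance. The result includes the polynomial regimes and general targets asked for in \cite{pwz}, as well as strong factor models, for which we show that the scalar description is false in general.

Several ingredients come from earlier work. Input-dependent equations for learning curves were proposed, by a variational replica calculation, in \cite{mo}. Rigorous sample-dependent fixed points are known for elliptical data \cite{elliptical} and for non-identically distributed vectors with controlled quadratic forms \cite{louart}. Our proof uses the leave-one-out resolvent method \cite{sb}, the small-ball method \cite{mendelson}, and the idea of obtaining stability of a self-consistent equation from its imaginary part \cite{aek}. The spike size needed for KRR to learn a single-index polynomial, which is $\sqrt p$ in degree two, was identified in \cite{ba}.

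Section II recalls CKRR and the scalar formula. Section III states the main results, Section IV solves an example with one strong factor, and Section V concludes. The proofs are in the appendices.

\emph{Notations:} $\|\cdot\|$ is the Euclidean or operator norm, and $\|Z\|_k=(\E|Z|^k)^{1/k}$. The vectors $x,x'$ are independent draws from the data distribution, $\E'$ integrates over $x'$, and functions of $x$ are regarded as random variables. The transpose is $^T$ and the conjugate transpose is $^*$. For a complex symmetric matrix, $\re$ is the entrywise real part, which is also the Hermitian part. Limits are taken as $n\to\infty$.

\section{Background on centered kernel ridge regression}
We observe $y_i=f(x_i)+\sigma\epsilon_i$, $i\le n$, where the $x_i\in\mathbb R^p$ are i.i.d.\ and the $\epsilon_i$ are independent standard normal variables. Let $K=\{g(x_i^Tx_j/p)\}_{i,j}$. The CKRR estimate is
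\begin{equation}\label{ckrr}
\widehat f_\lambda(x)=b+\sum_i\alpha_i\,g(x^Tx_i/p),\qquad (K+\lambda I)\alpha+b\one=y,\qquad \one^T\alpha=0.
\end{equation}
If the columns of $U$ form an orthonormal basis of $\one^\perp$, then
\[
\alpha=R_\lambda y,\qquad R_\lambda=U(U^TKU+\lambda I)^{-1}U^T,\qquad \widehat f_\lambda(x_i)=y_i-\lambda\alpha_i.
\]
This is the estimator of \cite{source}, written so that it makes sense for every complex $\lambda$ at which the inverse exists. Its risks are
\[
\Rtr=\frac1n\E_\epsilon\sum_i|\widehat f_\lambda(x_i)-f(x_i)|^2,\qquad
\Rte=\E_{\epsilon,x}|\widehat f_\lambda(x)-f(x)|^2 .
\]

The \emph{centered operator} of a kernel is its integral operator on $L^2$, composed on both sides with the projection onto mean-zero functions. We write $T_j$ for the centered operator of $(x^Tx'/p)^j$. It is positive, and $\tr T_j\le\E(\|x\|^2/p)^j$.

Given a positive operator $T$ with summable eigenvalues $\mu_j$ and a number $l>0$, define $m_0>0$ and $\chi$ by
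\begin{equation}\label{m0}
lm_0+\sum_j\frac{m_0\mu_j}{1+nm_0\mu_j}=1,\qquad
\chi=\frac1n\sum_j\Big(\frac{nm_0\mu_j}{1+nm_0\mu_j}\Big)^2 .
\end{equation}
The \emph{scalar formula} associated with $(T,l)$ is
\begin{equation}\label{scalar}
\Rte^{\rm sc}=\frac{\sigma^2+\|(I+nm_0T)^{-1}(f-\E f)\|_2^2}{1-\chi}-\sigma^2,\qquad
\Rtr^{\rm sc}=(\lambda m_0)^2(\Rte^{\rm sc}+\sigma^2)+\sigma^2-2\sigma^2\lambda m_0 .
\end{equation}
Put $\tau=\tr\Sigma/p$ and $\nu_0=g(\tau)-g(0)-\tau g'(0)$. When $g'(0)$ and $\lambda+\nu_0$ are positive, the limits in \cite[Theorem 1]{source} are \eqref{scalar} with
\begin{equation}\label{linear}
(T,l)=\big(g'(0)T_1,\ \lambda+\nu_0\big).
\end{equation}
To see this, use $\E[xf]=\Sigma\E\nabla f$ and set $m_0=(p/n)m_z/g'(0)$ in the notation of that paper. Apart from the offset, the formula of \cite{ms,rizzi} is \eqref{scalar} with the operator of the whole kernel and $l=\lambda$.

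\section{Main results}
\subsection{Technical assumptions}
Fix a small $\gamma>0$ and put $N=n^\gamma$. The dimension, the data distribution, $g$, $f$, $\sigma$, $\lambda$ and the degree $D$ below may all depend on $n$. We suppose that $x$ has finite moments of all orders and that the following hold for large $n$.

\begin{assumption}[Kernel function]\label{a1}
There is a real polynomial $g_D(t)=\sum_{j=0}^Da_jt^j$ such that, with $\nu(x)=(g-g_D)(\|x\|^2/p)$,
\[
\sum_{j=1}^D|a_j|\,\E(\|x\|^2/p)^j\le N,\qquad \|\nu\|_{1/\gamma}\le N,\qquad
\|(g-g_D)(x^Tx'/p)\|_2\le Nn^{-3/2}.
\]
\end{assumption}
\begin{assumption}[Data distribution]\label{a2}
Every real polynomial $h$ of degree at most $2D$ satisfies $\|h(x)\|_{1/\gamma}\le N\|h(x)\|_2$.
\end{assumption}
\begin{assumption}[Data generating function and regularization]\label{a3}
$\|f\|_{1/\gamma}\le N$, $\sigma\le N$, and $\lambda\in[-N,N]$.
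\end{assumption}

No smoothness of $f$ is required. The remainder $g-g_D$ must be small off the diagonal of $K$, but its diagonal part $\nu$ need not be small or constant.

Call the data \emph{regular} if $\|h\|_k\le C_{k,D}\|h\|_2$ for all $k,D$ and all polynomials $h$ of degree at most $D$, with constants independent of $n$.

\begin{proposition}[Scope of the assumptions]\label{scope}
The following data are regular: log-concave vectors; affine images of vectors with i.i.d.\ entries from a fixed law having all moments; and finite mixtures of these with weights bounded below. If $\E\|x\|^2=O(p)$ and $g$ is fixed, then Assumptions \ref{a1} and \ref{a2} hold for any given $\gamma\in(0,1/4]$ in each of the following cases.
\begin{enumerate}
\item[(i)] The data are regular and $g$ is a polynomial.
\item[(ii)] The data are regular, $g$ is polynomially bounded and $\mathcal C^{D+1}$ near $0$, and $[\E(x^Tx'/p)^2]^{D+1}=O(n^{-3})$, for a fixed $D$.
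\item[(iii)] $x\sim\mathcal N(0,\Sigma)$, $g(t)=\sum_ja_jt^j$ with $|a_j|\le AB^j/j!$, and $B\|\Sigma\|/p\le c_\gamma$, where $c_\gamma>0$ depends only on $\gamma$.
\end{enumerate}
\end{proposition}

Cases (i) and (iii) impose no relation between $n$ and $p$, and allow eigenvalues of order $p$. For centered data $\E(x^Tx'/p)^2=\tr\Sigma^2/p^2$. Thus (ii) covers the sigmoid kernel whenever $\|\Sigma\|/p\le n^{-c}$ for some $c>0$. The regime of \cite{source} corresponds to (ii) with $D=2$.

\subsection{Limiting risk}
Let $\mu_1,\dots,\mu_r$ be the nonzero eigenvalues of the centered operator $\sum_{j=1}^Da_jT_j$ of $g_D$, with orthonormal eigenfunctions $\psi_1,\dots,\psi_r$. Put
\[
\psi=(1,\psi_1,\dots,\psi_r)^T,\qquad \Omega=\diag(0,1/\mu_1,\dots,1/\mu_r).
\]
We distinguish two cases, in which $\gamma_0$ and $C$ are the constants of Theorem \ref{main}.
\begin{itemize}
\item \emph{Positive case.} Here $a_1,\dots,a_D\ge0$ and $n\PP(\lambda+\nu(x)<1/N)\to0$. Set
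\[
\lambda_*=\lambda,\qquad \ell=\max(\lambda+\nu,1/N),\qquad \delta_n=n^{-1/2+C\gamma}.
\]
A function $m$ is \emph{admissible} if it is bounded and positive.
\item \emph{Indefinite case.} The signs are arbitrary, and $\PP(\|R_\lambda\|\le N)\to1$. Set
\[
\lambda_*=\lambda+\ii n^{-\gamma_0},\qquad \ell=\lambda_*+\nu,\qquad \delta_n=n^{-\gamma_0+C\gamma}.
\]
A function $m$ is \emph{admissible} if it is bounded and $\im m<0$.
\end{itemize}
The hypothesis of the second case keeps $-\lambda$ away from the spectrum, like the macroscopic distance condition of \cite{source}. Consider the equations
\begin{align}
\frac1{m(x)}&=\ell(x)+q(x,x),& q(x,x')&=\psi(x)^T\big(\Omega+n\E[m\psi\psi^T]\big)^{-1}\psi(x'),\label{eqm}\\
\rho(x)&=\sigma^2+|f(x)-f^\infty(x)|^2+n\E'\big[|q(x,x')m(x')|^2\rho(x')\big],&
f^\infty(x)&=n\E'[q(x,x')m(x')f(x')].\label{eqrho}
\end{align}

\begin{theorem}[Limiting risk]\label{main}
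There are absolute constants $C,\gamma_0>0$ with the following property. Let Assumptions \ref{a1}--\ref{a3} hold with $\gamma\le\gamma_0$. In either case, for large $n$, equation \eqref{eqm} has a unique admissible solution $m$ and equation \eqref{eqrho} has a unique solution $\rho\in L^2$. Moreover,
\[
\Rte=\Rte^\infty+O_P(\delta_n),\qquad \Rtr=\Rtr^\infty+O_P(\delta_n),
\]
where
\begin{equation}\label{limits}
\Rte^\infty=\E\rho-\sigma^2,\qquad
\Rtr^\infty=\E\big[|\lambda_*m|^2\rho\big]+\sigma^2-2\sigma^2\re\E[\lambda_*m].
\end{equation}
\end{theorem}
The proof is given in Appendix A.

\begin{remark}
When the assumptions hold for every $\gamma$, the error in the positive case is $O_P(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. The exponent $1/2$ cannot be improved for the empirical risk: if $g=0$, that risk is the sample variance of the $f(x_i)$ plus $\sigma^2/n$. The positive case includes interpolation, $\lambda=0$, as soon as $n\PP(\nu(x)<1/N)\to0$.
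\end{remark}

\subsection{A consistent estimator of the prediction risk}
In \cite{source} the prediction risk is recovered from the empirical risk through an affine relation. Formula \eqref{limits} shows that this relation relies on $m$ being constant. Weighting each residual separately, as in the classical leave-one-out estimator, removes the difficulty.

\begin{theorem}[A consistent estimator]\label{loo}
Under the hypotheses of Theorem \ref{main},
\[
\frac1n\sum_{i=1}^n\left|\frac{(R_{\lambda_*}y)_i}{(R_{\lambda_*})_{ii}}\right|^2-\sigma^2=\Rte+O_P(\delta_n).
\]
\end{theorem}

\subsection{When the choice of the kernel matters}
We next determine how far the linear description \eqref{linear} extends.

\begin{theorem}[Threshold for linear behavior]\label{threshold}
Let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, $\tr\Sigma=O(p)$, and $\|\Sigma\|/p\le n^{-c}$ for some $c>0$. Fix $\lambda>0$, $\sigma$, and $g(t)=\sum_ja_jt^j$ with $0\le a_j\le AB^j/j!$. Suppose that each moment of $f$ is bounded in $n$.
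\begin{enumerate}
\item[(a)] Up to $o_P(1)$, both risks are given by \eqref{scalar} with $T=\sum_{j\ge1}a_jT_j$ and $l=\lambda$.
\item[(b)] If $n\asymp p$ and $\|\Sigma\|=o(\sqrt p)$, the same is true with the pair \eqref{linear}.
\item[(c)] If $n\asymp p$, $a_2>0$ and $\liminf\|\Sigma\|/\sqrt p>0$, there are two quadratic targets to which \eqref{linear} assigns the same risks, but whose prediction risks differ by at least a positive constant with probability tending to one.
\end{enumerate}
\end{theorem}

\section{An example with one strong factor}
When $\|\Sigma\|$ is of order $p$, part (a) of Theorem \ref{threshold} fails as well. In the following example, \eqref{eqm} and \eqref{eqrho} can be solved.

\begin{proposition}[Failure of the scalar formula]\label{example}
Let $n=p$, $x\sim\mathcal N(0,\diag(\vartheta p,1,\dots,1))$, $g(t)=t^2$, $f=0$ and $\sigma=1$, with $\vartheta,\lambda>0$ fixed. Put $\omega=(1+\lambda)/(2\vartheta)$. For $\zeta\sim\mathcal N(0,1)$ let $W=(1+\beta\zeta^2)^{-1}$, where $\beta>0$ is the unique root of $\E W=\omega\beta$. Then, in probability,
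\[
\Rte\to v(\omega)=\frac{\beta\,\E[W(1-W)]}{\E[W(2-W)]}.
\]
The scalar formula for $(T_2,\lambda)$ tends instead to $v^{\rm sc}(\omega)=t^2/(1+2t)$, where $t>0$ solves $\omega t(1+t)=1$. As $\omega\to0$,
\[
v(\omega)\sim\tfrac13(\pi/2)^{1/3}\,\omega^{-2/3},\qquad v^{\rm sc}(\omega)\sim\tfrac12\,\omega^{-1/2}.
\]
\end{proposition}

The kernel multiplies each weak coordinate by the strong one. This produces $p-1$ features with a common random scale, as in an elliptical model, although the data are Gaussian. The eigenvalues of the kernel do not record this scale.

\section{Concluding Remarks}
Equations \eqref{eqm} and \eqref{eqrho} describe CKRR in fixed dimension, in the proportional and polynomial regimes, and under strong factors. Some limitations remain. Our errors are additive, so the relative bounds of \cite{ms,rizzi} say more when they apply and the risk is very small. The indefinite case assumes a spectral gap and has a slower rate. Finally, when $\|\Sigma\|\asymp p$, Proposition \ref{scope} covers exponential kernels only for small $B\|\Sigma\|/p$, and does not cover the sigmoid kernel.

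\section*{Appendix A\\ Proof of Theorem \ref{main}}
We first analyze a finite-dimensional surrogate, and then return to CKRR. Until the last paragraph of this appendix, we treat two situations together: the positive case, and the \emph{complex situation} in which $\lambda_*=\lambda+\ii\eta$ with $1/N\le\eta\le1$ and $\ell=\lambda_*+\nu$.

We use symmetrization, contraction and the bounded differences inequality \cite{blm}. We also use the Efron--Stein inequality \cite{blm} in the form $\var Z\le\sum_i\E|Z-Z_i|^2$, where $Z_i$ does not depend on sample $i$.

\subsection*{1. Normalization and conventions}
Assumption \ref{a1} gives $\sum_j|\mu_j|\le N$. With $\psi_0=1$, define
\[
s_0=1,\qquad s_j=\frac{n|\mu_j|}{1+n|\mu_j|}\quad(j\ge1),\qquad
S=\diag(s_j),\qquad \xi(x)=n^{-1/2}S^{1/2}\psi(x),\qquad L=S\Omega/n.
\]
The entries of $\xi$ are real polynomials of degree at most $D$, $n\E[\xi\xi^T]=S\preceq I$, and $|L_{jj}|=1-s_j$. Equation \eqref{eqm} becomes
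\begin{equation}\label{fixed}
1/m=\ell+\xi^TQ\xi,\qquad Q=M(m)^{-1},\qquad M(m)=L+n\E[m\xi\xi^T],
\end{equation}
and $q(x,x')=\xi(x)^TQ\xi(x')$. Write $\xi_i=\xi(x_i)$ and $\ell_i=\ell(x_i)$. The surrogate based on $k$ samples is
\[
A_k=L+\sum_{i\le k}\frac{\xi_i\xi_i^T}{\ell_i},\qquad G_k=A_k^{-1},\qquad
\theta_k=G_k\sum_{i\le k}\frac{y_i\xi_i}{\ell_i},\qquad h_k=\theta_k^T\xi,\qquad
\alpha_i^{(k)}=\frac{y_i-h_k(x_i)}{\ell_i}.
\]
It satisfies
\begin{equation}\label{normal}
L\theta_k=\sum_{i\le k}\alpha_i^{(k)}\xi_i.
\end{equation}

In the complex situation, for Steps 2--5, multiply $\ell$ and $\lambda_*$ by $-\ii$ and $L$ by $\ii$. This multiplies $m$ and $\alpha^{(k)}$ by $\ii$, and $q$ by $-\ii$. It leaves $h_k$, $\lambda_*\alpha^{(k)}$, \eqref{eqrho} and \eqref{limits} unchanged. In both situations we then have
\begin{equation}\label{accretive}
\re\ell\ge1/N,\qquad L\text{ diagonal},\qquad \re L\succeq0,\qquad 1-s_j\le|L_{jj}|\le2 .
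\end{equation}
These are the only properties of $L$ used in Steps 2--5.

Write $a\lesssim b$ if $a\le C_\gamma N^Cb$ for large $n$, where $C$ is absolute and $C_\gamma$ depends only on $\gamma$. Write $Z\prec t$ if $\|Z\|_{1/(C\gamma)}\lesssim t$ for an absolute $C$. Only finitely many such constants occur. We choose $\gamma_0$ afterwards, so that $C\gamma_0\le1/100$ for all of them. By H\"older's inequality, $\prec$ respects sums and products. It also respects maxima of $n$ identically distributed variables, which cost a factor $n^{C\gamma}=N^C$. We have $\ell\prec1$ and $y_i\prec1$.

Assumption \ref{a2} and H\"older's inequality give three rules:
\begin{align}
&a^T\xi(x)\prec t/\sqrt n &&\text{if $a$ is independent of $x$ and $\|a\|\prec t$},\label{r1}\\
&\|n\E[Z\xi\xi^T]\|\lesssim\|Z\|_2 &&\text{for any random variable $Z$},\label{r2}\\
&\|h\|_{1/\gamma}\lesssim\|h\|_{1/2} &&\text{for complex polynomials of degree at most $2D$}.\label{r3}
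\end{align}
For the last, use $\|h\|_2\le\|h\|_{1/2}^{1/7}\|h\|_4^{6/7}$. Since $\E\|\xi\|^2\le N+1/n$, it implies $\|\xi\|\prec1$. Also, $S\preceq I$ gives $\|\E[Z\xi]\|\le\|Z\|_2/\sqrt n$.

\subsection*{2. A priori bounds}
\begin{lemma}\label{apriori}
Let $k\in\{n-2,n-1,n\}$, and let $\Xi_k$ have rows $\xi_i^T$, $i\le k$. Then $A_k$ is invertible, $\re G_k\succeq0$, and
\[
\|\Xi_k\|\prec1,\qquad\|G_k\|\prec1,\qquad\|\theta_k\|\prec\sqrt n .
\]
\end{lemma}
\begin{proof}
Rudelson's inequality \cite{rv} states that, for at most $n$ fixed vectors $v_i$, independent signs $\varepsilon_i$ and $u\ge2$,
\[
\Big(\E\big\|\textstyle\sum_i\varepsilon_iv_iv_i^T\big\|^u\Big)^{1/u}
\le C\sqrt{u+\log n}\,\max_i\|v_i\|\,\big\|\textstyle\sum_iv_iv_i^T\big\|^{1/2}.
\]
Take $u=1/(2\gamma)$ and let $Y$ be the $L^u$ norm of $\|\Xi_k\|^2$. Symmetrization and Cauchy--Schwarz give $Y\le1+C_\gamma N^C\sqrt Y$. Hence $\|\Xi_k\|\prec1$.

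Next put $[\theta]=\|L\theta\|+n^{-1/2}\sum_{i\le k}|\theta^T\xi_i|$. We claim that
\begin{equation}\label{smallball}
\|\theta\|\le\Gamma\,[\theta]\quad\text{for all }\theta,\qquad\text{with }\Gamma\prec1 .
\end{equation}
By separating real and imaginary parts, it suffices to consider real unit vectors, whose coordinates we denote by $\theta(j)$. Let $\kappa=cN^{-5}$ with $c$ a small absolute constant. If $\sum_j(1-s_j)\theta(j)^2>\kappa$, then $\|L\theta\|>\kappa$.

For the remaining $\theta$, the function $h=\sqrt n\,\theta^T\xi$ satisfies $1/2\le\|h\|_2\le1$. Therefore $\|h\|_1\ge\|h\|_2^3/\|h\|_4^2\ge1/(2N^2)$, and
\[
\E\min(|h|,4N^2)\ge\|h\|_1-\frac{\|h\|_2^2}{4N^2}\ge\frac1{4N^2}.
\]
Consider the supremum, over these $\theta$, of the deviation of the empirical mean of $\min(|h|,4N^2)$ from its expectation. By symmetrization, contraction and Cauchy--Schwarz, its mean is at most
\[
\frac4{\sqrt k}\Big[1+\Big(\kappa\sum_{j\ge1}\frac{s_j}{1-s_j}\Big)^{1/2}\Big]
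\le\frac4{\sqrt k}\big(1+\sqrt{\kappa nN}\big)\le\frac1{16N^2}.
\]
By bounded differences, outside an event of probability $\exp(-c'n/N^8)$, all these $h$ satisfy $k^{-1}\sum_i|h(x_i)|\ge1/(8N^2)$. There we may take $\Gamma=CN^5$. On the exceptional event, use $1-s_j\ge1/(2nN)$ to bound the coordinates $j\ge1$, and then the term $|\theta^T\xi_1|$ to bound $\theta(0)$. This gives $\Gamma\le Cn^2N(1+\|\xi_1\|)$, and \eqref{smallball} follows.

Now let $\theta$ be a complex unit vector and $t=\|A_k\theta\|$. Taking the real part of $\theta^*A_k\theta$ and using \eqref{accretive} gives $\sum_i|\theta^T\xi_i/\ell_i|^2\le Nt$. Consequently
\[
1/\Gamma\le[\theta]\le t+\big(\|\Xi_k\|+\max_i|\ell_i|\big)\sqrt{Nt}.
\]
Thus $A_k$ is invertible and $\|G_k\|\prec1$. Finally, $\re G_k=G_k^*(\re A_k)G_k\succeq0$ and $\|\theta_k\|\le N\|G_k\|\|\Xi_k\|\|y\|$.
\end{proof}

In Steps 3--5 we take $x=x_n$ and abbreviate
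\[
\xi=\xi(x_n),\qquad G=G_{n-1},\qquad \widehat m=\frac1{\ell+\xi^TG\xi},\qquad e=y_n-h_{n-1}(x_n).
\]
Then $|\widehat m|\le N$, $1/\widehat m\prec1$, and $e\prec1$ by \eqref{r1}. The Sherman--Morrison formula gives
\begin{equation}\label{sm}
G_n=G-\widehat m\,G\xi\xi^TG,\qquad G_n\xi/\ell=\widehat m\,G\xi,\qquad
\theta_n=\theta_{n-1}+\widehat m e\,G\xi,\qquad \alpha_n^{(n)}=\widehat m e .
\end{equation}

\subsection*{3. The resolvent}
The quadratic form $\xi^TG\xi$ need not concentrate in $x$. We show instead that, for fixed $x$, it concentrates in the other samples.

\begin{lemma}\label{resolvent}
Equation \eqref{fixed} has a unique bounded solution with $\re m>0$. It satisfies $|m|\le N$, $\|Q\|\lesssim1$, and, for every deterministic matrix $V$,
\[
\|\xi^T(G-Q)V\xi\|_2\lesssim\|V\|\,n^{-1/2},\qquad \|\widehat m-m\|_2\lesssim n^{-1/2}.
\]
\end{lemma}
\begin{proof}
\emph{Concentration.} For deterministic unit vectors $a,b$, the rank-one formula and \eqref{r1} give $a^T(G_k-G_{k-1})b\prec1/n$ for $k=n-1,n$. Hence $\|\E G_n-\E G\|\lesssim1/n$, and Efron--Stein gives $\var(a^TGb)\lesssim1/n$. Conditioning on $x$, we obtain
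\begin{equation}\label{conc}
\|\xi^T(G-\E G)V\xi\|_2\lesssim\|V\|\,n^{-1/2}.
\end{equation}

\emph{An approximate solution.} Put
\[
\widetilde d=\ell+\xi^T(\E G)\xi,\qquad \mathcal G=\{\|\xi\|^2\le n^{1/4}\},\qquad \widetilde m=1_{\mathcal G}/\widetilde d.
\]
Then $\re\widetilde d\ge1/N$ and $\PP(\mathcal G^c)\lesssim n^{-2}$, so \eqref{conc} gives $\|\widehat m-\widetilde m\|_2\lesssim n^{-1/2}$. Taking expectations in $G_nA_n=I$, and using exchangeability and \eqref{sm}, we find
\[
I-(\E G)M(\widetilde m)=(\E G_n-\E G)L+n\E[(\widehat m-\widetilde m)G\xi\xi^T].
\]
Test against unit vectors and apply \eqref{r1} and Cauchy--Schwarz: the right side has norm $\lesssim n^{-1/2}$. Therefore $\widetilde Q=M(\widetilde m)^{-1}$ exists and $\|\widetilde Q-\E G\|\lesssim n^{-1/2}$. With $\widetilde q(x,x')=\xi(x)^T\widetilde Q\xi(x')$, it follows that
\[
\widetilde d(x)=\ell(x)+\widetilde q(x,x)+\delta(x),\qquad |\delta|\lesssim n^{-1/2}\|\xi\|^2.
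\]
In particular $|\delta|\le1/(2N)$ on $\mathcal G$.

\emph{Stability.} Let $m$ be any bounded solution with $\re m>0$, and put $d=1/m$. The identity $\re Q=Q^*(\re M(m))Q$ gives
\begin{equation}\label{ward}
n\E'\big[|q(x,x')|^2\re m(x')\big]\le\re q(x,x).
\end{equation}
The same holds for $(\widetilde q,\widetilde m)$. In particular $\re d\ge1/N$ and $|m|\le N$. By the resolvent identity,
\[
d(x)-\widetilde d(x)=n\E'\big[q(x,x')\widetilde q(x,x')(\widetilde m-m)(x')\big]-\delta(x).
\]
Take absolute values, multiply by $w=(\re m\,\re\widetilde m)^{1/2}$ and integrate in $x$. The weight $w$ vanishes off $\mathcal G$, and on $\mathcal G$ we have $w|d-\widetilde d|=|m-\widetilde m|(\re d\,\re\widetilde d)^{1/2}$. On the right, use the symmetry of $q$ and $\widetilde q$, Cauchy--Schwarz in $x$, and \eqref{ward}. The result is
\begin{equation}\label{stab}
\E\Big[1_{\mathcal G}|m-\widetilde m|\sqrt{\re d\,\re\widetilde d}\Big]
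\le N\E|\delta|+\E\Big[|m-\widetilde m|\sqrt{\re q(x,x)\,\re\widetilde q(x,x)}\Big],
\end{equation}
and all terms are finite.

Since $\sqrt{(a-c)(b-c)}\le\sqrt{ab}-c$ for $a,b\ge c\ge0$, on $\mathcal G$ the square root on the right is at most the one on the left minus $1/(2N)$. Off $\mathcal G$ we have $\widetilde m=0$, $|m|\sqrt{\re q(x,x)}\le\sqrt N$ and $\widetilde q(x,x)\prec1$, so that part contributes $\lesssim1/n$. Hence
\[
\E|m-\widetilde m|\lesssim n^{-1/2}.
\]
Both functions are bounded by $N$, so $\|m-\widetilde m\|_2\lesssim n^{-1/4}$. By \eqref{r2}, $\|M(m)-M(\widetilde m)\|\lesssim n^{-1/4}$. Thus $\|Q\|\lesssim1$ and $d\prec1$.

To recover the full rate, observe that $d-\widetilde d=\xi^T(Q-\E G)\xi$ is a polynomial of degree at most $2D$. By Cauchy--Schwarz,
\[
\|d-\widetilde d\|_{1/2}\le\E|m-1/\widetilde d|\cdot\E|d\widetilde d|\lesssim n^{-1/2}.
\]
Now \eqref{r3} gives $\|m-\widetilde m\|_2\lesssim n^{-1/2}$, and \eqref{r2} gives $\|Q-\E G\|\lesssim n^{-1/2}$. With \eqref{conc}, this proves the stated estimates.

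\emph{Uniqueness and existence.} If $\widetilde m$ is instead a second exact solution, \eqref{stab} holds with $\delta=0$ and $\mathcal G$ the whole space. It forces $m=\widetilde m$.

For existence, replace $L$ by $L+tI$ with $0<t\le1$, which preserves \eqref{accretive}. The continuous map
\[
Q\mapsto\Big(L+tI+n\E\frac{\xi\xi^T}{\ell+\xi^TQ\xi}\Big)^{-1}
\]
preserves the compact convex set of complex symmetric matrices with $\re Q\succeq0$ and $\|Q\|\le1/t$. By Brouwer's theorem it has a fixed point $Q_t$. The estimates above bound $\|Q_t\|$ uniformly in $t$, and any limit point as $t\to0$ yields a solution of \eqref{fixed}.
\end{proof}

In the positive case the complex conjugate of $m$ is also a solution, so $m$ is real.

\subsection*{4. The local risk}
Define $\mathcal Bu(x)=n\E'[|q(x,x')m(x')|^2u(x')]$.

\begin{lemma}\label{inverse}
The operator $I-\mathcal B$ is invertible on $L^2$. For $u\in L^2$,
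\[
\|u\|_1+\|\mathcal Bu\|_{1/\gamma}\lesssim\|(I-\mathcal B)u\|_1.
\]
\end{lemma}
\begin{proof}
Let $w=u-\mathcal Bu$, so that $|u|\le|w|+\mathcal B|u|$. By \eqref{ward} and $\re q(x,x)\le\re(1/m)-1/N$,
\[
\E\big[(\re m)\,\mathcal B|u|\big]\le\E\big[(\re m-|m|^2/N)|u|\big].
\]
Hence $\E|m^2u|\le N^2\|w\|_1$ and $\E|m^2\mathcal Bu|\le2N^2\|w\|_1$. Cauchy--Schwarz gives
\[
\|\mathcal Bu\|_{1/2}\le\E|m^2\mathcal Bu|\cdot\E|m|^{-2}\lesssim\|w\|_1 .
\]
As $\mathcal Bu$ is a polynomial of degree at most $2D$, \eqref{r3} proves the inequality. Thus $I-\mathcal B$ is injective. It is invertible because $\mathcal B$ is bounded and has finite rank.
\end{proof}

Put $M=M(m)$ and $\theta^\infty=nQ\E[mf\xi]$. Then $f^\infty=\xi^T\theta^\infty$ and $\|\theta^\infty\|\lesssim\sqrt n$, so $f^\infty\prec1$. By Lemma \ref{inverse}, \eqref{eqrho} has a unique solution in $L^2$, and $\rho\prec1$.

\begin{lemma}\label{local}
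The function $\rho_n(x)=\E[|e|^2\mid x]$ satisfies $\|\rho_n-\rho\|_1\lesssim n^{-1/2}$.
\end{lemma}
\begin{proof}
Let $e^\infty=y_n-f^\infty(x)$, $\Delta=\theta_{n-1}-\theta^\infty$ and $\Delta_+=\theta_n-\theta^\infty=\Delta+\widehat meG\xi$. Then $\|\Delta\|\prec\sqrt n$, and
\begin{equation}\label{split}
L\theta^\infty=n\E[me^\infty\xi],\qquad
\widehat me=(\widehat m-m)e+me^\infty-m\,\xi^T\Delta .
\end{equation}
By \eqref{normal} and exchangeability, $L\E\theta_n=n\E[\widehat me\xi]$. Since $\Delta$ is independent of the last sample, \eqref{split} gives
\[
M\E\Delta=n\E[(\widehat m-m)e\xi]-L\E[\widehat meG\xi].
\]
Lemma \ref{resolvent} and \eqref{r1} show that $\|\E\Delta\|\lesssim1$, and hence $\|\E\Delta_+\|\lesssim1$.

For deterministic $V$ with $\|V\|\lesssim1$, equation \eqref{normal} and exchangeability likewise give
\[
\E[\Delta_+^*VL\Delta_+]
=n\E\big[|\widehat me|^2\xi^TG^*V\xi\big]+n\E[\widehat me\,\Delta^*V\xi]-(\E\Delta_+)^*VL\theta^\infty .
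\]
We evaluate these terms up to errors $\lesssim\sqrt n$. The left side equals $\E[\Delta^*VL\Delta]$, and the last term is negligible. In the first term on the right, Lemma \ref{resolvent} allows us to replace $(\widehat m,G)$ by $(m,Q)$. In the second, insert \eqref{split}. The part containing $(\widehat m-m)e$ is negligible because $\Delta^*V\xi\prec1$. The part containing $me^\infty$ is $(\E\Delta)^*VL\theta^\infty$, which is also negligible. The remaining part is $-\E[\Delta^*V(M-L)\Delta]$. Altogether,
\[
\Big|\E[\Delta^*VM\Delta]-n\E\big[|m|^2\rho_n\,\xi^TQ^*V\xi\big]\Big|\lesssim\sqrt n .
\]
Choose $V=n\E[a\xi\xi^T]Q$, where $a(x)$ is any real function with $|a|\le1$. With $v_n(x)=\E[|\xi^T\Delta|^2\mid x]$, the two terms become $n\E[av_n]$ and $n\E[a\mathcal B\rho_n]$. Therefore $\|v_n-\mathcal B\rho_n\|_1\lesssim n^{-1/2}$. Finally,
\[
\rho_n=\sigma^2+|f-f^\infty|^2+v_n-2\re\big[\overline{(f-f^\infty)}\,\xi^T\E\Delta\big],
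\]
and the last term is $\prec n^{-1/2}$. Thus $\|(I-\mathcal B)(\rho_n-\rho)\|_1\lesssim n^{-1/2}$, and Lemma \ref{inverse} applies.
\end{proof}

\subsection*{5. Concentration of the surrogate risks}
Put $H_k=\E'|h_k(x')-f(x')|^2$ and $F_k=\sum_{i\le k}|\sigma\epsilon_i-\lambda_*\alpha_i^{(k)}|^2$.

\begin{lemma}\label{risks}
$\|H_n-\Rte^\infty\|_2+\|F_n/n-\Rtr^\infty\|_2\lesssim n^{-1/2}$.
\end{lemma}
\begin{proof}
By \eqref{sm},
\begin{equation}\label{increment}
H_n-H_{n-1}=2\re[\widehat me\,\xi^TGa]+\frac{|\widehat me|^2}n\|S^{1/2}G\xi\|^2\prec\frac1n .
\end{equation}
Here $a=\E'[\xi(x')\overline{(h_{n-1}-f)(x')}]$ is independent of $x$ and $\|a\|\prec n^{-1/2}$, so \eqref{r1} applies. Efron--Stein gives $\var H_n\lesssim1/n$. Since $\E H_{n-1}=\E\rho_n-\sigma^2$, Lemma \ref{local} proves the first bound.

For $i<n$ we have $\alpha_i^{(n)}-\alpha_i^{(n-1)}=-\widehat me\,\xi^TG\xi_i/\ell_i$. The vector of these differences has norm $\prec1$. The cross term in $F_n-F_{n-1}$ is $2\re[\lambda_*\widehat me\,\xi^TGa']$, where
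\[
a'=\sum_{i<n}\overline{(\sigma\epsilon_i-\lambda_*\alpha_i^{(n-1)})}\;\xi_i/\ell_i
\]
is independent of $x$ and $\|a'\|\prec\sqrt n$. The new summand is $|\sigma\epsilon_n-\lambda_*\widehat me|^2\prec1$. Hence $F_n-F_{n-1}\prec1$ and $\var(F_n/n)\lesssim1/n$. By exchangeability,
\[
\E F_n/n=\E|\lambda_*\widehat me|^2+\sigma^2-2\sigma^2\re\E[\lambda_*\widehat m].
\]
Lemmas \ref{resolvent} and \ref{local} complete the proof.
\end{proof}

\subsection*{6. Return to CKRR}
Undo the rotation of Step 1. Let $\Lambda=\diag(\ell_i)$, and let $K_D$ be the kernel matrix of $g_D$. For some polynomial $u$,
\[
g_D(x^Tx'/p)=u(x)+u(x')+\sum_{j\ge1}\mu_j\psi_j(x)\psi_j(x').
\]
By continuity this holds for all pairs in the support of the data, including the diagonal. Therefore \eqref{normal} says that $\one^T\alpha^{(n)}=0$ and $h_n(x)=b+\sum_i\alpha_i^{(n)}g_D(x^Tx_i/p)$ for some $b$. It follows that $(K_D+\Lambda)\alpha^{(n)}+b\one=y$. As $y$ is arbitrary, $U^T(K_D+\Lambda)U$ is invertible, and $\alpha^{(n)}=R^\circ y$ with
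\begin{equation}\label{Rcirc}
R^\circ=U\big(U^T(K_D+\Lambda)U\big)^{-1}U^T=\Lambda^{-1}-\Lambda^{-1}\Xi_nG_n\Xi_n^T\Lambda^{-1}.
\end{equation}
By Lemma \ref{apriori}, $\|R^\circ\|\prec1$, and the linear map $y\mapsto h_n[y]\in L^2$ has norm $\prec n^{-1/2}$.

With probability tending to one, $K+\lambda_*I=K_D+\Lambda+\mathcal E$, where $\mathcal E$ is the off-diagonal part of $K-K_D$. Assumption \ref{a1} gives $\E\|\mathcal E\|_F^2\le N^2/n$. Hence $R_{\lambda_*}$ exists with probability tending to one, and
\begin{equation}\label{Rclose}
\|R_{\lambda_*}-R^\circ\|=O_P(N^Cn^{-1/2}).
\end{equation}
For $\alpha=R_{\lambda_*}y$, comparison of the two linear systems gives
\[
\widehat f_{\lambda_*}[y](x)=h_n[y-\mathcal E\alpha](x)+\sum_i\alpha_i(g-g_D)(x^Tx_i/p).
\]
By Cauchy--Schwarz and Assumption \ref{a1}, the last sum has $L^2$ norm at most $\|\alpha\|\,O_P(N/n)$. Thus
\begin{equation}\label{fclose}
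\|\widehat f_{\lambda_*}[y]-h_n[y]\|_{L^2}\le O_P(N^C/n)\,\|y\|\qquad\text{for all }y.
\end{equation}
The random factors in \eqref{Rclose} and \eqref{fclose} depend only on the inputs, and $\E_\epsilon\|y\|^2\prec n$. Moreover $\widehat f_{\lambda_*}(x_i)-f(x_i)=\sigma\epsilon_i-\lambda_*\alpha_i$. So the risks of $\widehat f_{\lambda_*}$ differ from $\E_\epsilon H_n$ and $\E_\epsilon F_n/n$ by $O_P(N^Cn^{-1/2})$. By Lemma \ref{risks} and Jensen's inequality, they equal \eqref{limits} up to an error of the same order. This settles the positive case and the complex situation.

For the indefinite case, let $\eta=n^{-\gamma_0}$. The assumptions remain true when $\gamma$ is increased to $\gamma_0$. The complex situation with $\gamma_0$ shows that the risks of $\widehat f_{\lambda+\ii\eta}$ equal \eqref{limits} up to $O_P(n^{-1/4})$. The complex situation with $\gamma$, at the point $\lambda+\ii$, shows through \eqref{fclose} that $y\mapsto\widehat f_{\lambda+\ii}[y]$ has norm $O_P(N^Cn^{-1/2})$. From \eqref{ckrr},
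\[
\widehat f_\lambda[y]=\widehat f_{\lambda+\ii}[y+\ii R_\lambda y],\qquad
\widehat f_{\lambda_*}[y]=\widehat f_\lambda[y-\ii\eta R_{\lambda_*}y].
\]
With probability tending to one, $\|R_{\lambda_*}\|\le\|R_\lambda\|\le N$. The first identity then bounds the norm of $y\mapsto\widehat f_\lambda[y]$ by $O_P(N^Cn^{-1/2})$. The second gives $\|\widehat f_{\lambda_*}[y]-\widehat f_\lambda[y]\|_{L^2}\le O_P(N^C\eta n^{-1/2})\|y\|$. Also $\|\lambda_*R_{\lambda_*}-\lambda R_\lambda\|\le2N^3\eta$. Both risks therefore change by $O_P(N^C\eta)$ between $\lambda_*$ and $\lambda$, which proves Theorem \ref{main}. \hfill$\square$

\section*{Appendix B\\ Proof of Theorem \ref{loo}}
In the indefinite case we work with $\gamma_0$ in place of $\gamma$, so that the errors below are $O_P(n^{-1/4})$. Let $e_i$ be the residual at sample $i$ of the surrogate trained without that sample, and let $H^{(i)}$ be the corresponding version of $H_{n-1}$. By \eqref{sm} and \eqref{Rcirc}, $R^\circ_{nn}=\widehat m$. Hence $(R^\circ y)_i/R^\circ_{ii}=e_i$ and $\max_i|1/R^\circ_{ii}|\prec1$. By \eqref{Rclose}, the estimator equals $n^{-1}\sum_i|e_i|^2-\sigma^2+O_P(N^Cn^{-1/2})$.

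We conclude by a stability argument in the spirit of \cite{be}. The variable $Z_i=|e_i|^2-\sigma^2-H^{(i)}$ has mean zero given the other samples, and $Z_i\prec1$. Define $Z_1'$ like $Z_1$ but with sample $2$ deleted, and $Z_2'$ like $Z_2$ but with sample $1$ deleted. Conditioning shows that $\E[Z_1'Z_2]=\E[Z_1Z_2']=\E[Z_1'Z_2']=0$. Equations \eqref{sm} and \eqref{increment} for $n-1$ samples, together with \eqref{r1}, give $Z_i-Z_i'\prec n^{-1/2}$. Thus
\[
|\E[Z_1Z_2]|=|\E[(Z_1-Z_1')(Z_2-Z_2')]|\lesssim1/n,
\]
and $\|n^{-1}\sum_iZ_i\|_2\lesssim n^{-1/2}$. Since $H^{(i)}-H_n\prec1/n$, the claim follows from Lemma \ref{risks} and Theorem \ref{main}. \hfill$\square$

\section*{Appendix C\\ Proof of Proposition \ref{scope}}
For a log-concave law, a polynomial of degree at most $D$ satisfies $\|h\|_k\le(Ck)^D\|h\|_2$ for $k\ge2$, with $C$ absolute \cite{cw}.

For i.i.d.\ variables $z_i$, use induction on $D$. The martingale differences of $h(z)$ have the form
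\[
d_i=\sum_{1\le l\le D}P_l(z_i)\,h_{il}(z_1,\dots,z_{i-1}),
\]
where the $P_l$ are the orthonormal polynomials of the common law and $\deg h_{il}\le D-1$. Independence, the induction hypothesis and orthogonality give $\|d_i\|_k\le C_{k,D}\|d_i\|_2$. Burkholder's inequality $\|\sum_id_i\|_k^2\le C_k\sum_i\|d_i\|_k^2$ completes the induction. Affine maps do not increase degrees. For a mixture, the largest constant of the components is multiplied by at most the inverse square root of the smallest weight.

Put $t=\|x\|^2/p$. For regular data every moment of $t$ is bounded, which proves (i) with $g_D=g$.

For (ii), let $g_D$ be the Taylor polynomial at $0$. Then $|(g-g_D)(u)|\le C(|u|^{D+1}+|u|^{D'})$ for some $D'\ge D+1$. Applying regularity first in $x$ and then in $x'$ gives $\|x^Tx'\|_k\le C_k\|x^Tx'\|_2$. The required bounds follow.

For (iii), let $k=\lceil1/\gamma\rceil$ and $u=B/(4c_\gamma)$. As $u\|\Sigma\|/p\le1/4$, we have $\E e^{ut}\le e^{2u\tau}=O(1)$. Since $(jk)!\le(j!)^kk^{jk}$, it follows that, uniformly in $j$,
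\begin{equation}\label{moments}
\|t^j\|_k=O\big(j!(k/u)^j\big),\qquad |a_j|\,\|t^j\|_k=O\big((4kc_\gamma)^j\big).
\end{equation}
Take $D=\lfloor\gamma\log n/\log k\rfloor$, and choose $c_\gamma$ so that $4kc_\gamma=k^{-2/\gamma}$. The series $\sum_j|a_j|\|t^j\|_k$ is then bounded, and its tail beyond $D$ is $O(n^{-2})$. Together with $\|(x^Tx'/p)^j\|_2\le\E t^j$, this gives Assumption \ref{a1}. Gaussian hypercontractivity \cite{janson} gives $\|h\|_k\le(k-1)^D\|h\|_2\le N\|h\|_2$ in degree $2D$, which is Assumption \ref{a2}. \hfill$\square$

\section*{Appendix D\\ Proof of Theorem \ref{threshold}}
Put $\varsigma=\|\Sigma\|/p$, $u=x/\sqrt p$ and $t=\|u\|^2$. We are in the positive case. Proposition \ref{scope}(iii) applies with any $\gamma$, and $\|\nu\|_2=O(n^{-2})$. Take $\gamma$ so small that $N^C\varepsilon_n\to0$, where $\varepsilon_n=\sqrt\varsigma+1/n$.

\emph{Part (a).} Let $\phi=(\sqrt{a_j}\,u^{\otimes j})_{1\le j\le D}$. The functions $\sqrt{\mu_j}\psi_j$ are coordinates of $\phi-\E\phi$ in an orthonormal system, and $s_j/n\le\mu_j$. The Jacobian of $\xi$ with respect to $x$ therefore has squared norm at most $p^{-1}\sum_jj^2a_jt^{j-1}$. The Gaussian Poincar\'e inequality $\var h\le\|\Sigma\|\,\E\|\nabla h\|^2$ and \eqref{moments} give
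\begin{equation}\label{poincare}
\var(\xi^TV\xi)\lesssim\varsigma\|V\|^2 .
\end{equation}
Thus $\|m-m_1\|_2\lesssim\varepsilon_n$ for the constant $m_1=1/\E[1/m]$, and $\|Q-M(m_1)^{-1}\|\lesssim\varepsilon_n$ by \eqref{r2}.

Averaging \eqref{fixed} shows that $m_1$ satisfies the first equation of \eqref{m0}, for the operator of $g_D$ and $l=\lambda$, up to an error $\lesssim\varepsilon_n$. The left side of that equation has derivative at least $\lambda$, so $|m_1-m_0|\lesssim\varepsilon_n$. Substitution and \eqref{poincare} now give
\[
\|f-f^\infty-(I+nm_0T)^{-1}(f-\E f)\|_2\lesssim\varepsilon_n,\qquad
\|m^2\xi^TQSQ\xi-\chi\|_2\lesssim\varepsilon_n .
\]
Integrate \eqref{eqrho}, using $\E[\mathcal B\rho]=\E[\rho\,m^2\xi^TQSQ\xi]$ and $\rho\prec1$. Since $1-\chi\ge\lambda m_0\ge\lambda/(\lambda+\tr T)$, the expressions \eqref{limits} reduce to \eqref{scalar} up to $o(1)$. Passing from $g_D$ to $g$ adds to $T$ a positive operator of trace $O(n^{-2})$, which changes $m_0$, $\chi$ and \eqref{scalar} by $o(1)$.

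\emph{Part (b).} Let $b_l=\|\E[u^{\otimes l}(u^{\otimes l})^T]\|\le\E t^l$. The Poincar\'e inequality, applied to $\langle\theta,u^{\otimes j}\rangle$ for symmetric unit tensors $\theta$, gives $\|T_j\|\le\varsigma j^2b_{j-1}$. Gaussian integration by parts and H\"older's inequality give
\[
\|\E u^{\otimes l}\|^2=\E(u^Tu')^l\le(l-1)\,\varsigma\,\E t^{l-1}\qquad(l\ge1).
\]
Hence $b_l\le\|T_l\|+\|\E u^{\otimes l}\|^2\le2\varsigma l^2\E t^{l-1}$. For $T'=\sum_{j\ge2}a_jT_j$ we obtain, by \eqref{moments},
\[
\|T'\|\le2\varsigma^2\sum_{j\ge2}j^4a_j\E t^{j-2}=O(\varsigma^2)=o(1/n).
\]
Also $\tr T'=\sum_{j\ge2}a_j[\E t^j-\E(u^Tu')^j]=\nu_0+o(1)$, because $t-\tau$ and $u^Tu'$ tend to zero in every $L^k$.

By Weyl's inequality, the $p$ largest eigenvalues of $nT$ are uniformly within $o(1)$ of those of $na_1T_1$. The others are uniformly $o(1)$, and their sum is $n\nu_0+o(n)$. Thus the values of $m_0$ and $\chi$ for $(T,\lambda)$ and for \eqref{linear} differ by $o(1)$. The resolvents in \eqref{scalar} differ by $o(1)$ in norm, since $n\|T'\|\to0$.

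\emph{Part (c).} Let $\zeta_1$ and $\zeta_p$ be the standardized principal components with the largest and smallest variance, and let $f_j=(\zeta_j^2-1)/\sqrt2$. Both targets have mean zero and variance one, and are orthogonal to linear functions. So \eqref{linear} assigns them the same risks.

We have $T\succeq2a_2\varsigma^2f_1\otimes f_1$. Therefore
\[
\|(I+nm_0T)^{-1}f_1\|_2^2\le\langle f_1,(I+nm_0T)^{-1}f_1\rangle\le(1+2a_2m_0n\varsigma^2)^{-1},
\]
which stays below one by a fixed amount. The smallest eigenvalue $\varsigma_p$ of $\Sigma/p$ is at most $\tau/p$. Two integrations by parts give
\[
\langle f_p,Tf_p\rangle=2^{-1/2}\varsigma_p^2\,\E\big[f_p(x')(\zeta_p')^2g''(u^Tu')\big]=O(p^{-2}).
\]
By Jensen's inequality, $\|(I+nm_0T)^{-1}f_p\|_2^2\ge(1+nm_0\langle f_p,Tf_p\rangle)^{-2}\to1$. Part (a) gives the claim. \hfill$\square$

\section*{Appendix E\\ Proof of Proposition \ref{example}}
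Apply Theorem \ref{main} with $g_D=g$, $\ell=\lambda$ and $\gamma$ small. Here $\simeq$ denotes equality up to an error $\prec n^{-1/2}$. Write $x=(\sqrt{\vartheta p}\,\zeta,z)$ with $z\sim\mathcal N(0,I_{p-1})$. The coordinates of $\psi$ form three blocks:
\begin{itemize}
\item block 0 consists of $1$ and $(\zeta^2-1)/\sqrt2$;
\item block 1 consists of the functions $\zeta z_j$, with eigenvalue $2\vartheta/p$;
\item block 2 consists of the degree-two Hermite polynomials in $z$, with eigenvalue $2/p^2$.
\end{itemize}
With $s=2\vartheta/(1+2\vartheta)$, the corresponding parts of $\xi$ satisfy
\[
\|\xi^{(0)}\|\simeq0,\qquad\|\xi^{(1)}\|^2\simeq s\zeta^2,\qquad\|\xi^{(2)}\|^2\simeq1.
\]

By uniqueness, $m$ and $\rho$ are invariant under $\zeta\mapsto-\zeta$ and under orthogonal maps of $z$. Let $w$ be any such invariant function with $\|w\|_2\lesssim1$. In the matrix $n\E[w\xi\xi^T]$, block 1 decouples and is a multiple of the identity, with coefficient $\simeq s\E[w\zeta^2]$. The rows of block 2 form a matrix of norm $\lesssim n^{-1/2}$, by Assumption \ref{a2} and because $s_j\le2/n$ there.

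Take $w=m$. From $MQ=I$ and $\|Q\|\lesssim1$, the rows of $Q$ in block 2 agree with those of the identity up to a matrix of norm $\lesssim n^{-1/2}$. Write block 1 of $Q$ as $(b/s)I$. Then
\[
q(x,x)\simeq1+b\zeta^2,\qquad m\simeq(1+\lambda+b\zeta^2)^{-1},\qquad 1/b\simeq1/(2\vartheta)+\E[m\zeta^2].
\]
So $b/(1+\lambda)$ satisfies the equation $\omega\beta-\E W=0$ up to $\simeq$. The left side has derivative at least $\omega$ in $\beta$. Hence $b\simeq(1+\lambda)\beta$ and $bm\simeq\beta W$.

Now take $w=m^2\rho$ in $\rho=1+\xi^TQ\,n\E[m^2\rho\,\xi\xi^T]\,Q\xi$. This gives $\rho\simeq1+v_n\zeta^2$, where
\[
v_n=b^2\E[m^2\rho\,\zeta^2]\simeq\beta\,\E[W(1-W)]+v_n\E(1-W)^2 .
\]
Therefore $\Rte^\infty\simeq v_n\to v(\omega)$. As $\omega\to0$ we have $\beta\to\infty$, $\E W\sim\sqrt{\pi/(2\beta)}$ and $\E W^2\sim\frac12\E W$. It follows that $\beta\sim(\pi/2)^{1/3}\omega^{-2/3}$ and $v(\omega)\sim\beta/3$.

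For the scalar formula, put $t=2\vartheta m_0$. In the limit, \eqref{m0} becomes $\omega t+t/(1+t)=1$ and $\chi=t^2/(1+t)^2$. The predicted risk $\chi/(1-\chi)$ is $t^2/(1+2t)$, and $t\sim\omega^{-1/2}$. \hfill$\square$

\end{document}
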